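# How Many Modes Can a Directional Kernel Density Estimator Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directional mean shift algorithm attaches a cluster to each mode of a kernel density estimator (KDE) on a sphere. We ask whether there can be more modes than observations, and we settle this for the von Mises kernel in every dimension and at every bandwidth. On the circle the answer is no: a nonconstant mixture of $n$ von Mises densities, with arbitrary weights and concentrations, has at most $n$ modes. The monotonicity argument used for Gaussian kernels is unavailable, since a slight increase of any given bandwidth can turn one mode into arbitrarily many. Instead, we realize the mixture as the far field of point sources in a plane and apply the Poincaré–Hopf theorem. The bound extends to the wrapped Cauchy and other inverse-power kernels. On spheres of dimension at least two the answer is yes, however large the bandwidth: $n$ observations can produce $3n/2$ modes.

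## 1. Introduction

Compass bearings, epicenters and positions in the sky are all points of a unit sphere. A standard way to group such observations is to smooth them with a kernel and let each local mode define a cluster. Zhang and Chen (2021) developed the theory of this procedure and of the directional mean shift algorithm that carries it out. Their convergence theorem assumes that the number of estimated modes is finite, and their consistency theorem identifies this number asymptotically. For a fixed sample they report numerical counts. In their Martian crater data, the count falls from 37 to 1 as the bandwidth grows.

This suggests a basic question. *Can the directional mean shift algorithm have more modes to converge to than there are observations?*

For a Gaussian KDE on the line the answer is no, because there are at most $n$ modes at tiny bandwidths and further smoothing never adds one. In the plane, extra modes occur, but they disappear once the bandwidth exceeds the diameter of the data. Neither argument transfers to directional data. On the circle, further smoothing can add any number of modes, and yet we prove that the total never exceeds $n$. On higher-dimensional spheres, no bandwidth is large enough to rule out extra modes.

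***Notation.*** We write $\Omega_q$ for the unit sphere in $\mathbb R^{q+1}$ and parametrize $\Omega_1$ by $\mathbf x_\theta=(\cos\theta,\sin\theta)^T$. A *mode* is a local maximum. It is *isolated* if some neighborhood of it contains no other critical point. On $\Omega_1$, the multiplicity of a critical point is its order as a zero of the derivative. The modified Bessel functions are denoted by $\mathcal I_l$ and $\mathcal K_0$, and $\kappa=h^{-2}$ throughout.

***Main results.***

1. We bound the number of critical points of a ratio of two sums of von Mises or inverse-power kernels on the circle (Theorem 2).
2. We deduce that a nonconstant mixture of $n$ such densities has at most $n$ modes. The KDE attains this bound at every bandwidth, and an exact formula accounts for the deficit (Theorem 3).
3. We show that the number of modes can jump from one to any prescribed number as the bandwidth increases. We also show that the bound fails for the truncated polynomial kernels that approximate the von Mises kernel (Propositions 4 and 5).
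4. For every $q\ge2$ and every bandwidth, we construct data sets on $\Omega_q$ with at least $3n/2$ modes (Theorem 6). However, no $n+1$ modes ever lie on one circle (Corollary 7).

***Related work.*** Silverman (1981) proved that the number of modes of a univariate Gaussian KDE is monotone in the bandwidth. Carreira-Perpiñán and Williams (2003a) used this property of Gaussian smoothing to bound the number of modes of a univariate Gaussian mixture by the number of components. In the plane, three components can have four modes, by an example of Duistermaat (Carreira-Perpiñán and Williams, 2003b). See Améndola et al. (2020) for the multivariate problem.

On the circle, Mardia and Sutton (1975) determined when a mixture of two von Mises densities has one or two modes. We know of no sharp bound for three or more components. The von Mises kernel is not variation diminishing for $\kappa>1/2$ (Munk, 1999). Huckemann et al. (2016) gave an example in which it turns two modes into three, and showed that the wrapped Gaussian is the only kernel satisfying the circular scale-space axioms. Hall et al. (2004) studied mode counts for compactly supported kernels on the line.

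The closest results in method are those of Duan (2026) and Oliveira (2026). They proved the conjecture of Gabrielov et al. (2007) that a nonzero sum of $N$ terms $\alpha_j\{(t-a_j)^2+b_j^2\}^{-s}$ has at most $2N-1$ critical points on the line. Stereographic projection turns a circular inverse-power KDE into a *ratio* of such sums, which their statement does not cover. Applying their theorem and Rolle's theorem to a finite difference of the KDE, and letting $s\to\infty$, gives $2n-1$ modes rather than $n$.

Both of those proofs use planar index counts, an idea that goes back to Maxwell and to Morse and Cairns (1969). Both also contain the local Gegenbauer model that we need for inverse-power kernels. They count critical points of an auxiliary dual function, whereas we extend the ratio itself to a closed surface.

***Outline.*** Section 2 fixes the setting. Section 3 treats the circle, and Section 4 treats higher dimensions. Section 5 lists open questions. All proofs are in Appendix A.

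## 2. Preliminaries

### 2.1 Directional KDE and Mean Shift

Given $\mathbf X_1,\dots,\mathbf X_n\in\Omega_q$, a kernel $L$ and a bandwidth $h>0$, the directional KDE is
$$
\widehat f_h(\mathbf x)=\frac{c_{h,q}(L)}{n}\sum_{i=1}^n L\!\left(\frac{1-\mathbf x^T\mathbf X_i}{h^2}\right),
$$
where $c_{h,q}(L)$ is a normalizing constant. For the von Mises kernel $L(r)=e^{-r}$, this formula defines a convex function on $\mathbb R^{q+1}$. In terms of its ambient gradient, the directional mean shift algorithm iterates the map
$$
T(\mathbf x)=\nabla\widehat f_h(\mathbf x)\big/\|\nabla\widehat f_h(\mathbf x)\|.
$$

**Lemma 1.** *Let $L(r)=e^{-r}$ and let $\mathbf m$ be a mode of $\widehat f_h$ on $\Omega_q$. Then $\nabla\widehat f_h(\mathbf m)=\lambda\mathbf m$ with $\lambda>0$. If $\mathbf m$ is isolated, the iterates of $T$ converge to $\mathbf m$ from all nearby starting points.*

This is a local form of Theorem 11 of Zhang and Chen (2021), and Appendix A.1 adapts their ascent argument to prove it. Thus every isolated mode has its own basin of attraction.

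### 2.2 A Family of Circular Densities

Fix $s\in(0,\infty]$ and define
$$
\phi_{\mathbf a}(\theta)=
\begin{cases}
\exp(\mathbf a^T\mathbf x_\theta), & s=\infty,\quad \mathbf a\in\mathbb R^2,\\
(1-\mathbf a^T\mathbf x_\theta)^{-s}, & s<\infty,\quad \|\mathbf a\|<1.
\end{cases}
$$
Up to normalization, $s=\infty$ gives the von Mises densities. Finite $s$ gives the densities of Jones and Pewsey (2005) with shape parameter $-1/s$, and $s=1$ gives the wrapped Cauchy densities. In all cases $\phi_{\mathbf 0}=1$.

The matching kernels are $L_\infty(r)=e^{-r}$ and $L_s(r)=(1+r/s)^{-s}$. With $q=1$ and $L=L_s$, the KDE is a positive multiple of $\sum_i\phi_{\mathbf a_i}$. Here $\mathbf a_i=\kappa\mathbf X_i$ if $s=\infty$, and $\mathbf a_i=\mathbf X_i/(1+sh^2)$ otherwise.

## 3. Counting Modes on the Circle

### 3.1 A Sharp Upper Bound

Our main theorem concerns ratios and allows coefficients of either sign in the numerator.

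**Theorem 2.** *Fix $s\in(0,\infty]$ and distinct parameters $\mathbf a_1,\dots,\mathbf a_N$. Let*
$$
u=\sum_{j=1}^N\alpha_j\phi_{\mathbf a_j},\qquad w=\sum_{j=1}^N\beta_j\phi_{\mathbf a_j},
$$
*where the $\beta_j$ are nonnegative and not all zero, and the real vector $(\alpha_j)$ is not a multiple of $(\beta_j)$. Then $u/w$ has at most $2N-2$ critical points on $\Omega_1$, counted with multiplicity.*

The proof is in Appendix A.2. Each $\phi_{\mathbf a}$ is the angular profile, seen from infinity, of the potential of a point source in the Euclidean or hyperbolic plane. We glue two copies of this plane along their circles at infinity. The ratio of potentials then becomes a function on a sphere whose restriction to the equator is $u/w$. Each of the $2N$ sources has index at most $1$, and all critical points have negative index. Since the indices sum to $2$, the bound follows.

Taking $w=1$ answers our question on the circle.

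**Theorem 3.** *Fix $s\in(0,\infty]$ and let $q=1$.*

*(a) A nonconstant mixture of $n$ densities from the family of Section 2.2 has at most $2n$ critical points, counted with multiplicity, and at most $n$ modes.*

*(b) Let $L=L_s$. For every $n\geq1$ and $h>0$, the largest number of modes of $\widehat f_h$ over all data sets of size $n$ is exactly $n$.*

*(c) Let $L(r)=e^{-r}$ and let the observations be distinct. Then $\widehat f_h$ has exactly $2(n-S)$ critical points, counted with multiplicity. Here $S$ is the number of critical points of*
$$
V(\mathbf z)=\frac{\sum_{i=1}^n\mathcal K_0(\|\mathbf z-\kappa\mathbf X_i\|)}{\mathcal K_0(\|\mathbf z\|)}
$$
*in $\mathbb R^2\setminus\{\mathbf 0,\kappa\mathbf X_1,\dots,\kappa\mathbf X_n\}$, where a point $\mathbf z_0$ is counted $k-1$ times if $V-V(\mathbf z_0)$ vanishes there to order $k$.*

The proof is in Appendix A.3. When $\widehat f_h$ is a Morse function, part (c) says that it has exactly $n-S$ modes. Each mode lost to smoothing thus reappears as a saddle point of $V$.

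Part (a) also covers weighted KDEs and KDEs with a separate bandwidth for each observation. A nonconstant denominator is useful too. By Theorem 2, the Nadaraya–Watson estimator with $n$ circular predictors and kernel $L_s$ is either constant or has at most $2n-2$ critical points.

### 3.2 Dependence on the Bandwidth and the Kernel

One might hope to recover the Euclidean proof of Theorem 3(b) by restricting the range of bandwidths. The next result shows that monotonicity fails at every bandwidth, and by an unbounded amount.

**Proposition 4.** *Let $L(r)=e^{-r}$. For all $h>0$, $\varepsilon>0$ and $k\ge1$, there are a data set on $\Omega_1$ and a bandwidth $h'\in(h,h+\varepsilon)$ such that $\widehat f_h$ has exactly one mode and $\widehat f_{h'}$ has at least $k$ modes.*

The ascent theorem of Zhang and Chen (2021) holds for convex decreasing kernels. These two properties do not imply our bound.

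**Proposition 5.** *Let $L(r)=(1-r/\nu)_+^\nu$ for an integer $\nu\ge1$. For all sufficiently large $n$, there is a bandwidth at which the KDE of $n$ equally spaced points on $\Omega_1$ has at least $2n$ strict modes.*

Both propositions are proved in Appendix A.4. The kernels $(1+r/s)^{-s}$ and $(1-r/\nu)_+^\nu$ both tend to $e^{-r}$. The first family always satisfies the bound, while every member of the second violates it for some data set.

## 4. Counting Modes on Higher-Dimensional Spheres

For small $h$, planar Gaussian examples can be placed in a small spherical cap. This gives no information when $h$ is comparable to, or larger than, the radius of the sphere. The following construction works at every bandwidth.

**Theorem 6.** *Let $L(r)=e^{-r}$, $q\ge2$ and $h>0$. For every sufficiently large even $n$, there are $n$ distinct points on $\Omega_q$ whose KDE has at least $3n/2$ isolated modes.*

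The proof is in Appendix A.5. The data form two staggered regular polygons on two parallels of $\Omega_2$, so that the KDE has two ridges. After a small adjustment of one latitude, one ridge carries two modes for each vertex of its polygon.

By Lemma 1, each of these modes attracts an open set of starting points. Running the algorithm only from the $n$ observations must therefore miss at least $n/2$ of them. The extra modes are very shallow, so this is a statement about the worst case and not about typical samples.

Theorem 3 still restricts where extra modes can lie.

**Corollary 7.** *Let $L(r)=e^{-r}$. For all $q$ and $h$, and every data set of size $n$, no great or small circle in $\Omega_q$ contains more than $n$ modes of $\widehat f_h$.*

## 5. Conclusion

At any given bandwidth, a von Mises KDE on $\Omega_q$ can have more modes than observations if and only if $q\ge2$. On the circle, the bound comes from an index identity and holds for all von Mises mixtures. Two questions remain open.

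- **Growth at a fixed bandwidth.** We do not claim that the constant $3/2$ is optimal. For fixed $h$, is the largest number of modes on $\Omega_2$ of order $n$?
- **Admissible kernels.** Which kernels $L$ give at most $n$ modes on the circle for all data sets and all bandwidths?

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Write $F=\widehat f_h$. The tangential gradient vanishes at $\mathbf m$, so $\nabla F(\mathbf m)=\lambda\mathbf m$ for some $\lambda$. For $\mathbf x\in\Omega_q$, convexity gives
$$
F(\mathbf x)\ge F(\mathbf m)-\lambda(1-\mathbf m^T\mathbf x).
$$
The inequality is strict when $(\mathbf x-\mathbf m)^T\mathbf X_1\ne0$. Such points exist arbitrarily close to $\mathbf m$, so $\lambda>0$. Hence $T$ is continuous near $\mathbf m$ and fixes $\mathbf m$. Convexity also gives
$$
F(T\mathbf x)-F(\mathbf x)\ge\tfrac12\|\nabla F(\mathbf x)\|\,\|T\mathbf x-\mathbf x\|^2. \tag{1}
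$$

Suppose that $\mathbf m$ is isolated. Choose a closed cap $B$ around it on which $\nabla F\neq\mathbf 0$, and in which $\mathbf m$ is the only critical point and the only maximizer. For small $\varepsilon>0$, the compact neighborhood
$$
B_\varepsilon=\{\mathbf x\in B:F(\mathbf x)\ge F(\mathbf m)-\varepsilon\}
$$
satisfies $T(B_\varepsilon)\subset B$. By (1), it follows that $T(B_\varepsilon)\subset B_\varepsilon$.

Along an orbit in $B_\varepsilon$ the values of $F$ converge, so the step lengths tend to zero by (1). Every limit point is then a fixed point of $T$, hence a critical point, hence $\mathbf m$. ∎

### A.2 Proof of Theorem 2

The *index* of a planar vector field at a point is its winding number on a small circle around that point. The field must be nonzero in a punctured neighborhood, but need not be defined at the point itself. The index of a gradient does not depend on the Riemannian metric, since any two metrics are joined by a segment.

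We use the Poincaré–Hopf theorem in the following form (Milnor, 1965). If a smooth vector field on a two-dimensional sphere is defined and nonzero outside a finite set, then its indices sum to $2$.

We need three lemmas.

**Lemma 8.** *For fixed $s$, the functions $\phi_{\mathbf a}$ with distinct parameters are linearly independent.*

*Proof.* Suppose that $\sum_j\alpha_j\phi_{\mathbf a_j}=0$ with all $\alpha_j\neq0$. We continue this identity analytically to $\theta+i\tau$.

If $s=\infty$, then $|\phi_{\mathbf a}(\theta+i\tau)|=\exp(\mathbf a^T\mathbf x_\theta\cosh\tau)$. Choose $\theta$ so that the numbers $\mathbf a_j^T\mathbf x_\theta$ are distinct. One term then dominates as $\tau\to\infty$, a contradiction.

If $s<\infty$, let $\mathbf a_1$ have maximal norm. There are at least two terms, so $\mathbf a_1\ne\mathbf 0$. Take $\mathbf x_\theta=\mathbf a_1/\|\mathbf a_1\|$ and let $\cosh\tau$ increase to $1/\|\mathbf a_1\|$. The first term blows up. For $j\neq1$, the base of the $j$th term has real part $1-\mathbf a_j^T\mathbf x_\theta\cosh\tau$, which stays above a positive constant. The other terms therefore remain bounded, again a contradiction. ∎

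**Lemma 9.** *Let $H(\zeta)$ be a nonzero homogeneous polynomial of degree $k\ge1$ on $\mathbb R^2$ that vanishes on $k$ distinct lines through the origin. A continuous vector field of the form $\nabla H+o(|\zeta|^{k-1})$ is nonzero in a punctured neighborhood of the origin and has index $1-k$. Every nonzero homogeneous harmonic polynomial of degree $k$ satisfies the hypothesis.*

*Proof.* The polynomial $H$ is a product of $k$ pairwise independent linear forms. Off the lines, Euler's identity gives $\nabla H\neq0$. At a nonzero point of a line exactly one factor vanishes, so again $\nabla H\ne0$. Hence $|\nabla H|\ge c|\zeta|^{k-1}$ for some $c>0$, and the error term does not affect the index.

Rotate the lines, without collisions, until they are equally spaced. This preserves the index and deforms $H$ into $\operatorname{Re}(C\zeta^k)$ with $C\in\mathbb C\setminus\{0\}$. The gradient of this polynomial is $\overline{kC\zeta^{k-1}}$, which has index $1-k$. Finally, every nonzero homogeneous harmonic polynomial of degree $k$ has the form $\operatorname{Re}(C\zeta^k)$. ∎

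Let $P$ be the Euclidean plane if $s=\infty$, and the hyperbolic plane of curvature $-1$ otherwise. Let $(R,\theta)$ be geodesic polar coordinates on $P$, and let $\Delta$ be its Laplacian. Put
$$
(\lambda,\ y,\ \omega)=
\begin{cases}
\big(1,\ R^{-1/2},\ R^{-1/2}e^{-R}\big), & s=\infty,\\
\big(s(s-1),\ 1/\sinh R,\ (\sinh R)^{-s}\big), & s<\infty.
\end{cases}
$$
In both cases $y=0$ corresponds to the circle at infinity.

**Lemma 10.** *There are an injective map $\mathbf a\mapsto p_{\mathbf a}\in P$ and positive real-analytic functions $G_{\mathbf a}$ on $P\setminus\{p_{\mathbf a}\}$ with the following properties.*

*(i) We have $\Delta G_{\mathbf a}=\lambda G_{\mathbf a}$. If $d$ is the distance to $p_{\mathbf a}$, there is $\gamma_{\mathbf a}>0$ such that, as $d\to0$,*
$$
G_{\mathbf a}=\gamma_{\mathbf a}\log(1/d)+O(1),\qquad \nabla G_{\mathbf a}=-\gamma_{\mathbf a}\,\nabla d/d+O(1).
$$

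*(ii) For large $R$ we have $G_{\mathbf a}=\omega\, g_{\mathbf a}(\theta,y)$. The function $g_{\mathbf a}$ is $C^\infty$ for small $|y|$, is even in $y$, and satisfies $g_{\mathbf a}(\theta,0)=\phi_{\mathbf a}(\theta)$.*

*(iii) With $E=y\,\partial_y$, the function $g=g_{\mathbf a}$ satisfies*
$$
\begin{aligned}
g_{\theta\theta}+y^{-1}g_y&=-\tfrac14(E+1)^2g &&\text{if } s=\infty,\\
g_{\theta\theta}+g_{yy}+2s\,y^{-1}g_y&=-(E+s)^2g &&\text{if } s<\infty.
\end{aligned}\tag{2}
$$

*Proof.* **Case $s=\infty$.** Take $p_{\mathbf a}=\mathbf a$ and $G_{\mathbf a}=\sqrt{2/\pi}\,\mathcal K_0(d)$. Part (i) follows from the modified Bessel equation and the logarithmic expansion of $\mathcal K_0$ at zero.

The formula $\mathcal K_0(d)=\int_1^\infty e^{-d\xi}(\xi^2-1)^{-1/2}\,\mathrm d\xi$ (DLMF, 10.32.8) gives
$$
G_{\mathbf a}=d^{-1/2}e^{-d}\,\Psi(1/d),\qquad
\Psi(t)=\frac1{\sqrt\pi}\int_0^\infty e^{-\tau}\tau^{-1/2}\Big(1+\frac{t\tau}2\Big)^{-1/2}\mathrm d\tau .
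$$
The function $\Psi$ is $C^\infty$ on $[0,\infty)$, and $\Psi(0)=1$. Put $t=1/R=y^2$ and $\sigma=\|\mathbf x_\theta-t\mathbf a\|$, so that $d=\sigma/t$. Then
$$
g_{\mathbf a}=\sigma^{-1/2}\exp\!\left(\frac{2\mathbf a^T\mathbf x_\theta-t\|\mathbf a\|^2}{1+\sigma}\right)\Psi(t/\sigma),
$$
which proves (ii).

Substituting $G=R^{-1/2}e^{-R}g$ into $G_{RR}+R^{-1}G_R+R^{-2}G_{\theta\theta}=G$ gives
$$
g_{RR}-2g_R+R^{-2}\big(g_{\theta\theta}+g/4\big)=0 .
$$
In the variable $t$, this reads $g_{\theta\theta}+2g_t+(t\partial_t+\frac12)^2g=0$. Setting $t=y^2$ proves (iii).

**Case $s<\infty$.** Let $p_{\mathbf a}$ lie at distance $\operatorname{artanh}\|\mathbf a\|$ from the origin, in the direction of $\mathbf a$. Define
$$
G_{\mathbf a}=(1-\|\mathbf a\|^2)^{-s/2}(\cosh d)^{-s}\;{}_2F_1\!\Big(\tfrac s2,\tfrac{s+1}2;\,s+\tfrac12;\,\cosh^{-2}d\Big).
$$
All coefficients of the series are positive. This function is a positive multiple of the Legendre function $Q_{s-1}(\cosh d)$ (DLMF, 14.3.7). Part (i) follows from Legendre's equation and the logarithmic expansion of $Q_{s-1}$ at $1$.

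The hyperbolic law of cosines gives
$$
\cosh d=\frac{\sqrt{1+y^2}-\mathbf a^T\mathbf x_\theta}{y\sqrt{1-\|\mathbf a\|^2}},
$$
which proves (ii). Since $\partial_R=-\sqrt{1+y^2}\,E$, we have
$$
\Delta=\partial_R^2+\coth R\,\partial_R+\sinh^{-2}R\,\partial_\theta^2=(1+y^2)E^2-E+y^2\partial_\theta^2 .
$$
Substituting $G=y^sg$ into $\Delta G=s(s-1)G$ and dividing by $y^{s+2}$ proves (iii). ∎

*Proof of Theorem 2.* We may discard every $j$ with $\alpha_j=\beta_j=0$. Write $p_j=p_{\mathbf a_j}$ and $\gamma_j=\gamma_{\mathbf a_j}$, and put
$$
U=\sum_j\alpha_jG_{\mathbf a_j},\qquad W=\sum_j\beta_jG_{\mathbf a_j}>0,\qquad V=U/W .
$$
By Lemma 8, $u-cw\not\equiv0$ for every real $c$. By Lemma 10(ii), the function $U-cW$ is therefore not identically zero. It is analytic on the connected set obtained by removing its singular points from $P$, so it vanishes only to finite order there. In normal coordinates at any of its zeros, the lowest-degree Taylor term is harmonic, because $\Delta(U-cW)=\lambda(U-cW)$.

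**Step 1: A closed surface.** Join two copies of $P$ along the circle $\{y=0\}$. Near this circle we use the coordinates $(\theta,y)$, with $y<0$ on the second copy. The result is a smooth sphere $\Sigma$, and we call the circle its equator.

Define $V$ in the same way on both copies. The factor $\omega$ cancels in $U/W$. Thus, by Lemma 10(ii), $V$ is smooth on $\Sigma$ outside the $2N$ sources, and
$$
V(\theta,-y)=V(\theta,y),\qquad V(\theta,0)=u(\theta)/w(\theta).
$$

**Step 2: Points off the equator.** Let $p$ be such a point, other than a source, and put $c=V(p)$. Then $V-c=(U-cW)/W$. Its lowest-degree Taylor term at $p$ is harmonic, of some degree $k\geq1$. By Lemma 9, $\nabla V$ has index $1-k\le0$ at $p$.

**Step 3: Points on the equator.** Translate $\theta$ so that the point is $(0,0)$, and put $c=V(0,0)$. Then $V-c$ is a smooth positive multiple of
$$
D=\sum_j(\alpha_j-c\beta_j)g_{\mathbf a_j}.
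$$
The function $D(\theta,0)=u-cw$ is analytic and not identically zero. Hence the Taylor series of $D$ has a nonzero lowest-degree term, of some degree $k\ge1$. By evenness, this term has the form
$$
H=\sum_{0\le l\le k/2}c_l\,\theta^{k-2l}y^{2l}.
$$

The function $D$ satisfies (2). The operators on the left of (2) lower the degree by two, and those on the right preserve it. So $H$ is annihilated by the operator on the left. This means that
$$
(k-2l)(k-2l-1)\,c_l+(2l+2)\,e_l\,c_{l+1}=0,
$$
where $e_l=1$ if $s=\infty$, and $e_l=2l+1+2s$ otherwise.

Thus $c_0$ determines $H$, and in particular $c_0\ne0$. It follows that $(u/w)'$ vanishes at $0$ to order exactly $k-1$. By this uniqueness, and by the Hermite and Gegenbauer differential equations, $H$ is a nonzero multiple of
$$
y^k\,\mathrm{He}_k(\theta/y)\quad(s=\infty),\qquad\text{or}\qquad
(\theta^2+y^2)^{k/2}\,C_k^{(s)}\!\Big(\frac{\theta}{\sqrt{\theta^2+y^2}}\Big)\quad(s<\infty).
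$$
The orthogonal polynomial $\mathrm{He}_k$ has $k$ distinct real zeros, and $C_k^{(s)}$ has $k$ distinct zeros in $(-1,1)$. Hence $H$ vanishes on $k$ distinct lines, and Lemma 9 gives index $1-k$.

The indices on the equator therefore sum to $-Z$, where $Z$ is the number of critical points of $u/w$, counted with multiplicity.

**Step 4: The sources.** Near $p_j$ we use the field $\mathbf J=W^2\nabla V=W\nabla U-U\nabla W$, which has the same index as $\nabla V$.

Suppose first that $\beta_j=0$. Then $\alpha_j\ne0$, and $W$ is smooth and positive at $p_j$. Hence
$$
\mathbf J=-\alpha_j\gamma_jW(p_j)\,\nabla d/d+O(\log(1/d)).
$$
The leading term is radial, so the index is $1$.

Suppose next that $\beta_j>0$. Then $D=U-(\alpha_j/\beta_j)W$ is analytic at $p_j$, and $\mathbf J=W\nabla D-D\nabla W$. If $D(p_j)\neq0$, then
$$
\mathbf J=\beta_j\gamma_jD(p_j)\,\nabla d/d+O(\log(1/d)),
$$
and the index is again $1$. If $D(p_j)=0$, let $H$ be the lowest-degree Taylor term of $D$. It is harmonic, of some degree $k\ge1$, and
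$$
\mathbf J=\beta_j\gamma_j\log(1/d)\,\nabla H+O(d^{k-1}).
$$
Dividing by $\beta_j\gamma_j\log(1/d)$ and applying Lemma 9 gives index $1-k$. In every case the index at a source is at most $1$.

**Step 5: The count.** Steps 2–4 show that every point of $\Sigma$ has a punctured neighborhood on which $\nabla V\neq0$. By compactness, $V$ has finitely many critical points. The Poincaré–Hopf theorem gives
$$
2=\sum_{\text{sources}}\operatorname{ind}\nabla V\;+\sum_{\substack{\text{critical points}\\ \text{off the equator}}}\operatorname{ind}\nabla V\;-\;Z\;\le\;2N-Z. \tag{3}
$$
Hence $Z\le2N-2$. ∎

### A.3 Proofs of Theorem 3 and Corollary 7

*Proof of Theorem 3.* (a) Merge components with equal parameters. Apply Theorem 2 with $w=\phi_{\mathbf 0}=1$ and $N\le n+1$. This gives at most $2n$ critical points. Modes and local minima alternate around the circle, so there are at most $n$ modes.

(b) The parameters of the KDE are nonzero, so it is nonconstant by Lemma 8. Part (a) gives the upper bound. For $n$ equally spaced observations the KDE has period $2\pi/n$, so it has at least $n$ modes.

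(c) The function $V$ in the statement is the one used in the proof of Theorem 2, with $N=n+1$. The sources $\kappa\mathbf X_i$ have $\beta_j=0$. At the origin, the function $D$ of Step 4 equals $U$, which is positive. Hence all sources have index $1$. By Step 2, the equality in (3) becomes $2=2(n+1)-2S-Z$. ∎

*Proof of Corollary 7.* Parametrize the circle as $\mathbf c+\rho B\mathbf x_\theta$, where $\rho>0$, the matrix $B$ has two orthonormal columns, and $B^T\mathbf c=\mathbf 0$. The restriction of $\widehat f_h$ to this circle is a positive combination of the functions $\phi_{\mathbf a_i}$, with $s=\infty$ and $\mathbf a_i=\kappa\rho B^T\mathbf X_i$.

If some $\mathbf a_i$ is nonzero, the restriction is nonconstant by Lemma 8, and Theorem 3(a) applies. Otherwise $B^T\mathbf X_i=\mathbf 0$ for all $i$. By Lemma 1, every mode $\mathbf m$ lies in the span of the data, so $B^T\mathbf m=\mathbf 0$. No point of the circle satisfies this equation. ∎

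### A.4 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* Convolution with $e^{\kappa\cos\theta}$ multiplies the $l$th Fourier coefficient by $2\pi\mathcal I_l(\kappa)$. For $0<\tau<\kappa$, let $M_\tau$ be the Fourier multiplier with symbol $\mathcal I_l(\kappa-\tau)/\mathcal I_l(\kappa)\in(0,1]$. Let $\Lambda$ be the multiplier with symbol
$$
\frac{\mathcal I_l'(\kappa)}{\mathcal I_l(\kappa)}=\frac{|l|}{\kappa}+\frac{\mathcal I_{|l|+1}(\kappa)}{\mathcal I_{|l|}(\kappa)}.
$$
Comparison of power series bounds the last term by $\kappa/(2|l|+2)$, so it is square summable. Since $\mathcal I_l$ is increasing and convex on $[0,\infty)$, dominated convergence gives
$$
M_\tau g=g-\tau\Lambda g+o(\tau) \tag{4}
$$
uniformly, for each smooth $g$. If $g$ vanishes near $0$, the standard integral formula for the multiplier $|l|$ gives
$$
\Lambda g(0)=-\frac1{4\pi\kappa}\int_{-\pi}^{\pi}\frac{g(\psi)}{\sin^2(\psi/2)}\,\mathrm d\psi+O(\|g\|_{L^2}).
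$$

Let $b$ be a smooth probability density supported near $\pi$. Let $b_\eta$ be one supported in $[\eta,2\eta]$, obtained by rescaling a fixed smooth density. Then
$$
\Lambda(b-b_\eta)(0)\ge(4\pi\kappa)^{-1}\eta^{-2}-O(\eta^{-1/2}).
$$
Fix a small $\eta$ for which this is positive. Choose a closed arc $A\subset(-\eta,\eta)$ on which $\Lambda(b-b_\eta)>0$. Let $b_*$ be a smooth probability density whose support consists of $k$ disjoint closed arcs in the interior of $A$. For small $\delta>0$, the function
$$
g=b+\delta b_*-(1+\delta)b_\eta
$$
has mean zero and satisfies $\Lambda g>0$ on $A$.

Choose $2k$ successive points of $A$ at which $g$ is alternately positive and zero. By (4), for small $\tau$ the function $M_\tau g$ is alternately positive and negative at these points. Fix such a $\tau$ with $h':=(\kappa-\tau)^{-1/2}<h+\varepsilon$.

We have $g\le0$ on $[\eta,2\eta]$ and $g\geq0$ elsewhere. Add to $g$ a small positive multiple of a smooth mean-zero function with the same sign pattern, whose only zeros are simple zeros at $\eta$ and $2\eta$. Then take a sufficiently long Fourier partial sum. This produces a mean-zero trigonometric polynomial $\tilde g$ with exactly two zeros, both simple, such that $M_\tau\tilde g$ keeps the $2k$ alternating signs.

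Since all $\mathcal I_l(\kappa)$ are positive, there is a density $f$, close to uniform, such that $(e^{\kappa\cos}*f)'$ is a positive multiple of $\tilde g$. Then $(e^{(\kappa-\tau)\cos}*f)'$ is a positive multiple of $M_\tau\tilde g$.

Take data sets whose empirical measures converge weakly to $f$. Their KDEs converge in $C^2$ at both bandwidths. Eventually $\widehat f_h$ has exactly one mode and $\widehat f_{h'}$ has at least $k$. ∎

*Proof of Proposition 5.* Put $\theta_j=2\pi j/n$, and parametrize small bandwidths by $\cos b=1-\nu h^2$. The KDE is proportional to
$$
F(\theta)=\sum_{j=1}^n\big(\cos(\theta-\theta_j)-\cos b\big)_+^\nu .
$$
This function is symmetric about every multiple of $\pi/n$. The integral $\int_0^{\pi/n}F(\theta)\cos n\theta\,\mathrm d\theta$ is a positive multiple of
$$
\mu(b)=\int_{-b}^b(\cos\theta-\cos b)^\nu\cos n\theta\,\mathrm d\theta .
$$

We have $\mu(\pi/n)>0$, because the first factor decreases on $[0,\pi/n]$. For fixed $\xi>0$ and $b=\xi/n$,
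$$
2^\nu b^{-2\nu-1}\mu(b)\longrightarrow\int_{-1}^1(1-t^2)^\nu\cos(\xi t)\,\mathrm dt\qquad(n\to\infty).
$$
The limit is a positive multiple of the Bessel function $J_{\nu+1/2}(\xi)$. Fix $\xi>\pi$ at which it is negative. For large $n$, there is then $b\in(\pi/n,\xi/n)$ with $\mu(b)=0$ and $2\nu b<\pi$.

For this $b$, at least one term of $F$ is positive at every point. Between consecutive breakpoints, $F$ is a trigonometric polynomial. Its coefficient of $e^{i\nu\theta}$ is $2^{-\nu}\sum_je^{-i\nu\theta_j}$, summed over the positive terms. The summands lie in an open half-plane, so this coefficient is nonzero. Hence $F$ is strictly monotone on each of finitely many pieces.

Since $\mu(b)=0$, the function $F$ is not monotone on $[0,\pi/n]$. Either it has a strict mode inside this interval, or it first decreases and then increases, in which case both endpoints are strict modes. In either case, symmetry gives at least $2n$ strict modes. ∎

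### A.5 Proof of Theorem 6

First let $q=2$ and $n=2m$. Write points of $\Omega_2$ as $(\rho\cos\theta,\rho\sin\theta,z)$ with $\rho=\sqrt{1-z^2}$. For $c_1,c_2\in(0,1)$, put $\rho_j=\sqrt{1-c_j^2}$.

Place $m$ observations at height $c_1$, at the longitudes that are even multiples of $\pi/m$. Place the other $m$ at height $-c_2$, at the odd multiples. By the expansion $e^{t\cos\theta}=\sum_{l\in\mathbb Z}\mathcal I_l(t)e^{il\theta}$, the KDE is proportional to
$$
F(z,\theta)=\frac1m\sum_{i=1}^{2m}e^{\kappa\mathbf x^T\mathbf X_i}
=\sum_{l\in\mathbb Z}\big[A_l(z)+(-1)^lB_l(z)\big]\cos(lm\theta), \tag{5}
$$
where
$$
A_l(z)=e^{\kappa c_1z}\,\mathcal I_{lm}(\kappa\rho_1\rho),\qquad B_l(z)=e^{-\kappa c_2z}\,\mathcal I_{lm}(\kappa\rho_2\rho).
$$
These coefficients are positive for $|z|<1$.

**Step 1: Two ridges.** When $c_1=c_2=c$, the term $l=0$ of (5) is
$$
F_0(z)=2\cosh(\kappa cz)\,\mathcal I_0\big(\kappa\sqrt{1-c^2}\sqrt{1-z^2}\big).
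$$
Write $\log F_0(z)=\Phi(z^2)$. The classical product formulas express both $\cosh\sqrt t$ and $\mathcal I_0(\sqrt t)$ as products of factors $1+t/\tau_j$ with $\tau_j>0$. Hence $\Phi''<0$ on $[0,1]$.

The number $\Phi'(1/2)$ depends continuously on $c$. It is negative at $c=0$ and positive at $c=1$. Fix $c\in(0,1)$ at which it vanishes. Then $F_0'=0$ and $F_0''<0$ at $z=\pm2^{-1/2}$. Choose disjoint closed intervals $J_\pm\subset(-1,1)$, centered at these points, on which $F_0''<0$.

Now fix $c_2=c$ and let $c_1$ vary in $[c-\delta,c+\delta]\subset(0,1)$. On the bands $z\in J_\pm$, the functions $F$, $F_z$ and $F_{zz}$ are Riemann sums. As $m\to\infty$, they converge to $A_0+B_0$ and its derivatives, uniformly in $(z,\theta,c_1)$. Fix a sufficiently small $\delta>0$. For all large $m$, we then have $F_{zz}<0$ on both bands, $F_z>0$ on their lower edges, and $F_z<0$ on their upper edges.

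Define the ridge heights
$$
g_\pm(\theta)=\max_{z\in J_\pm}F(z,\theta).
$$
Each maximum is attained at a unique interior point, which is analytic in $\theta$ by the implicit function theorem. Thus $g_\pm$ are analytic, even and $2\pi/m$-periodic, and they depend continuously on $c_1$. The critical points of $F$ in a band correspond bijectively to those of its ridge height. If the ridge height is nonconstant, each of its modes therefore gives an isolated mode of $F$.

**Step 2: A dip along each ridge.** By (5),
$$
\frac{F(z,0)+F(z,\pi/m)}2-F\Big(z,\frac{\pi}{2m}\Big)=2\sum_{l\equiv2\ (\mathrm{mod}\ 4)}\big[A_l(z)+B_l(z)\big]>0 .
$$
Evaluating this at the maximizer for $\theta=\pi/(2m)$ gives
$$
g_\pm\Big(\frac\pi{2m}\Big)<\frac{g_\pm(0)+g_\pm(\pi/m)}2. \tag{6}
$$
In particular, neither ridge height is constant. By periodicity, $g_-$ has at least $m$ modes.

**Step 3: Balancing the upper ridge.** Again by (5),
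$$
F(z,0)-F(z,\pi/m)=2\sum_{l\text{ odd}}\big[A_l(z)-B_l(z)\big].
$$
The function $\mathcal I_k(t)/t^{|k|}$ increases for $t>0$. If $c_1=c-\delta$, then $\rho_1>\rho_2$, and for large $m$,
$$
A_l(z)/B_l(z)\ge e^{-2\kappa}(\rho_1/\rho_2)^m>1\qquad(l\text{ odd},\ |z|<1).
$$
Hence $g_+(0)>g_+(\pi/m)$. If $c_1=c+\delta$, then $A_l/B_l\le e^{2\kappa}(\rho_1/\rho_2)^m<1$ for large $m$, and so $g_+(0)<g_+(\pi/m)$.

Choose an intermediate $c_1$ with $g_+(0)=g_+(\pi/m)$. Then $g_+$ takes the same value at all multiples of $\pi/m$. By (6) and symmetry, it takes a smaller value at all odd multiples of $\pi/(2m)$. Each of the $2m$ arcs between consecutive odd multiples of $\pi/(2m)$ therefore contains a mode of $g_+$. Together with Step 2, this gives $3m=3n/2$ isolated modes on $\Omega_2$.

**Step 4: Higher dimensions.** For $q>2$, place the same data in the first three coordinates. Write $\mathbf x=(\mathbf x',\mathbf x'')$ with $\mathbf x'\in\mathbb R^3$. The ambient function $F$ depends only on $\mathbf x'$. Let $\mathbf m$ be one of the modes found above. By Lemma 1, $\mathbf m^T\nabla F(\mathbf m)>0$.

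For $\mathbf x\in\Omega_q$ near $\mathbf m$, write $\mathbf x'=t\boldsymbol\xi$ with $\boldsymbol\xi\in\Omega_2$ and $t\le1$. The radial derivative of $F$ is positive near $\mathbf m$, so
$$
F(\mathbf x)=F(t\boldsymbol\xi)\le F(\boldsymbol\xi)\le F(\mathbf m).
$$
Thus $\mathbf m$ is a mode on $\Omega_q$. Any nearby critical point is parallel to the nonzero vector $\nabla F$, so it has $\mathbf x''=\mathbf 0$. It is then a critical point on $\Omega_2$, and hence equals $\mathbf m$. Therefore $\mathbf m$ remains isolated. ∎

## References

C. Améndola, A. Engström, and C. Haase. Maximum number of modes of Gaussian mixtures. *Information and Inference*, 9:587–600, 2020.

M. Á. Carreira-Perpiñán and C. K. I. Williams. On the number of modes of a Gaussian mixture. In *Scale Space Methods in Computer Vision*, pages 625–640. Springer, 2003a.

M. Á. Carreira-Perpiñán and C. K. I. Williams. An isotropic Gaussian mixture can have more modes than components. Technical report, University of Edinburgh, 2003b.

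DLMF. *NIST Digital Library of Mathematical Functions*. https://dlmf.nist.gov.

X. Duan. Critical points of line restrictions of signed point-charge potentials. arXiv:2608.28376, 2026.

A. Gabrielov, D. Novikov, and B. Shapiro. Mystery of point charges. *Proceedings of the London Mathematical Society*, 95:443–472, 2007.

P. Hall, M. C. Minnotte, and C. Zhang. Bump hunting with non-Gaussian kernels. *Annals of Statistics*, 32:2124–2141, 2004.

S. Huckemann, K.-R. Kim, A. Munk, F. Rehfeldt, M. Sommerfeld, J. Weickert, and C. Wollnik. The circular SiZer, inferred persistence of shape parameters and application to early stem cell differentiation. *Bernoulli*, 22:2113–2142, 2016.

M. C. Jones and A. Pewsey. A family of symmetric distributions on the circle. *Journal of the American Statistical Association*, 100:1422–1428, 2005.

K. V. Mardia and T. W. Sutton. On the modes of a mixture of two von Mises distributions. *Biometrika*, 62:699–701, 1975.

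J. W. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

M. Morse and S. S. Cairns. *Critical Point Theory in Global Analysis and Differential Topology*. Academic Press, 1969.

A. Munk. Optimal inference for circular variation diminishing experiments with applications to the von-Mises distribution and the Fisher–Efron parabola model. *Metrika*, 50:1–17, 1999.

G. Oliveira. Critical points of point charge potentials along lines. arXiv:2609.00336, 2026.

B. W. Silverman. Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society, Series B*, 43:97–99, 1981.

Y. Zhang and Y.-C. Chen. Kernel smoothing, mean shift, and their learning theory with directional data. *Journal of Machine Learning Research*, 22, 2021. arXiv:2010.13523.
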